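# ALMOST SURE POINTWISE CONVERGENCE OF FIXED-BANDWIDTH ESTIMATES OF A CONDITIONAL MEAN: FINITELY VERSUS INFINITELY SMOOTH KERNELS ON THE LINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional mean of one scalar variable of a bounded, time-invariant, exponentially stable stochastic system given another is estimated with a positive definite kernel of fixed bandwidth. Two estimates are studied, with power-law gains and penalties in stated ranges: the potential function recursion and kernel ridge regression. For a Matérn-type kernel of any non-integer order ν > 0, both converge with probability 1 to the regression function at almost every point of the limit distribution of the regressor. No mixing, density or continuity assumption is needed. For every infinitely differentiable integrable positive definite kernel, including the Gaussian one, this is false. There are independent noise-free observations of a continuous function for which both estimates are almost surely unbounded at every point of the support. The positive result rests on a maximal inequality whose constant does not depend on the distribution.

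**Keywords:** Almost everywhere convergence, Dependent data, Maximal inequality, Non-parametric identification, Recursive estimation, Reproducing kernels.

## 1. PROBLEM STATEMENT

Consider the system

$$\mathrm X[t]=\Xi(\mathrm X[t-1],e[t]),\qquad \mathrm X[t]=(\chi_1[t],\dots,\chi_{\mathrm N}[t])^T. \tag{1}$$

The state stays in a compact set and Ξ is Borel. The $e[t]$ are independent, identically distributed and independent of $\mathrm X[0]$. With $\mathbf M$ denoting expectation, assume that any two solutions driven by the same noise satisfy

$$\mathbf M\|\mathrm X[t]-\mathrm X'[t]\|\le Ce^{-ct},\qquad c>0, \tag{2}$$

uniformly in their initial states.

By (2) and the Markov property, the laws of $\mathrm X[t]$ form a Cauchy sequence in the Kantorovich metric. They converge exponentially fast, uniformly in the initial state, to one law π. The process need not be strongly mixing (Andrews, 1984).

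Fix two components $U[t]=\chi_j[t]$ and $Y[t]=\chi_i[t]$. After an affine change of scale, $U[t]\in[0,1]$. Let $(U,Y)$ have their joint law under π, and let μ be the law of $U$. The function to be estimated is

$$m(X)=\mathbf M\{Y\mid U=X\}.$$

Throughout, $K$ is an even, integrable, Hölder continuous, positive definite kernel with $K(0)=1$. The bandwidth $h>0$ is arbitrary and fixed. Put $K_x=K((\cdot-x)/h)$, and let $H$ be the corresponding reproducing kernel Hilbert space on $[0,1]$.

The first estimate is the potential function recursion of Aizerman et al. (1964):

$$m_t(X)=m_{t-1}(X)+\gamma[t]\,\{Y[t]-m_{t-1}(U[t])\}\,K\!\left(\frac{X-U[t]}{h}\right). \tag{3}$$

Here $m_0\in H$ is arbitrary and $\gamma[t]=t^{-a}$ with $6/7<a\le1$. The second is kernel ridge regression:

$$m_t=\arg\min_{g\in H}\Big\{\frac1t\sum_{u=1}^t\big(Y[u]-g(U[u])\big)^2+t^{-\kappa}\|g\|_H^2\Big\},\qquad 0<\kappa<\frac13. \tag{4}$$

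Let $W^s$ be the $L^2$ Sobolev space of order $s$ on the line. The kernel is said to have *order* $\nu>0$ if $H$ is the space of restrictions of $W^{\nu+1/2}$ to $[0,1]$, with an equivalent norm. This holds for every $h$ if $\widehat K(\xi)\asymp(1+|\xi|)^{-2\nu-1}$. Examples are:

- the Matérn kernel with parameter ν, which has order ν;
- $e^{-|u|}$ and $(1-|u|)_+$, which have order $1/2$;
- $e^{-u^2}$ and $(1+u^2)^{-1}$, which are infinitely differentiable and have no finite order.

*Remark.* Chernyshov (n.d.) proposed keeping the bandwidth away from zero, so that stability can replace mixing. His recursions use the innovation $Y[t]-m_{t-1}(X)$, and their limit is a smoothed function $\Phi_h$, in general different from $m$. In (3) the previous estimate is evaluated at the observed point instead, which requires storing a whole function. The question is whether this gives almost sure convergence to the exact value $m(X)$ without letting $h$ tend to zero.

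## 2. MAIN RESULT

Earlier results fall into two groups. The first concerns local averages with a vanishing bandwidth. For independent data these converge at μ-almost every point, whatever μ is (Devroye, 1981; Greblicki and Pawlak, 1987; Walk, 2001). The proofs rely on nonnegative weights and on differentiation of measures.

The second group concerns (3) and (4). For suitable kernels these are consistent in $L^2(\mu)$ (Christmann and Steinwart, 2007; Ying and Pontil, 2008), and regularized estimates remain so for wide classes of dependent data (Steinwart et al., 2009; Massiani et al., 2024). Their weights can change sign, and published pointwise or uniform results need more. They place $m$ in $H$ or in a related smoothness class (Smale and Zhou, 2007; Fischer and Steinwart, 2020), or they need a regular design density, as in the equivalent kernel theory of Silverman (1984).

To state the result, let $\iota:H\to L^2(\mu)$ be the inclusion. Put

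$$T=\iota^*\iota=\mathbf M\{K_U\otimes K_U\},\qquad b=\iota^*m=\mathbf M\{YK_U\},\qquad L=\iota\iota^*.$$

Thus $L$ is the compact integral operator with kernel $K((x-y)/h)$ on $L^2(\mu)$, and $0\le L\le I$. The averaged versions of the estimates are

$$\begin{aligned}
&\text{for (3):}&& F'(\tau)=b-TF(\tau),\ F(0)=0,&&\tau_t=\textstyle\sum_{u\le t}\gamma[u],&&\psi(z)=1-e^{-z};\\
&\text{for (4):}&& F(\tau)=\tau(I+\tau T)^{-1}b,&&\tau_t=t^\kappa,&&\psi(z)=z/(1+z).
\end{aligned} \tag{5}$$

In both cases $\iota F(\tau)=\psi(\tau L)m$ and $\|F'(\tau)\|_H\le\|b\|_H$. Also $\tau_t\to\infty$ and $\tau_{t+1}-\tau_t\to0$.

**Theorem.** *Let the conditions of Section 1 hold, and let $m_t$ be either of the estimates (3), (4).*

*(a) Suppose that $K$ has a non-integer order $\nu>0$. Then, with probability 1,*

$$m_t(X)\to m(X)\quad\text{for }\mu\text{-almost every }X.$$

*Moreover, there is a constant $C$, depending only on $K$ and $h$, such that for every probability measure μ on $[0,1]$ and every $f\in L^2(\mu)$*

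$$\int\sup_{\tau\ge1}|\psi(\tau L)f|^2\,d\mu\le C\int f^2\,d\mu. \tag{6}$$

*(b) Suppose that $K$ is infinitely differentiable. Then there are a probability measure μ on $[0,1]$ and a continuous function $m$ with $|m|\le1$ that have the following property. If $U$ has law μ and $Y=m(U)$, then, with probability 1,*

$$\limsup_{t\to\infty}|m_t(X)|=\infty\quad\text{for every }X\in\operatorname{supp}\mu.$$

*In particular, this happens for independent noise-free observations.*

Part (a) includes the usual Matérn orders $1/2,3/2,5/2,\dots$. The theorem also decides all four positive definite kernels in Chernyshov's list. The triangular and exponential kernels always succeed, while the Gaussian and Cauchy kernels can fail everywhere on the support.

The proof starts from the ordinary differential equation method of Ljung (1977). The differential equation in (5) generally has no equilibrium in $H$, so the main task is to find its pointwise behaviour.

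For (a), $\psi(\tau L)$ is compared with a chain of local polynomial fits in which each degree has its own window. This uses the parameter argument of Culiuc and Treil (2019), which they credit to Nazarov, the random grids of Nazarov et al. (2003), and square functions as in Stein (1970).

For (b), a smooth kernel acts on a tight cluster of points as polynomial regression. This is the flat limit studied by Barthelmé and Usevich (2021). The clusters are chosen so that polynomial regression overshoots at every point.

## 3. THE THEOREM PROOF

Norms and inner products without subscripts are those of $L^2(\mu)$, except in Step 1. From now on $i,j$ are free indices.

**Step 1. Reduction to the averaged equation.**

**Lemma 1.** *With probability 1, $m_t-F(\tau_t)\to0$ uniformly on $\operatorname{supp}\mu$.*

*Proof.* Here vectors carry the norm of $H$, and operators the Hilbert–Schmidt norm. Put $b_t=Y[t]K_{U[t]}$ and $T_t=K_{U[t]}\otimes K_{U[t]}$.

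The pair $(b_t-b,T_t-T)$ is a bounded Hölder function of $\mathrm X[t]$ with zero π-mean. By (2), its conditional expectation given the past up to time $t-u$ is exponentially small in $u$. So its sum over any ℓ consecutive instants has second moment at most $C\ell$. By splitting into dyadic blocks, the largest of the first $2^l$ partial sums has second moment at most $C(l+1)^22^l$. The Borel–Cantelli lemma gives, almost surely and for every $\delta>0$,

$$\Big\|\sum_{u\le t}(b_u-b)\Big\|+\Big\|\sum_{u\le t}(T_u-T)\Big\|=O(t^{1/2+\delta}). \tag{7}$$

For (4), let $\bar b_t,\bar T_t$ be the sample means. Then

$$m_t-F(\tau_t)=(\bar T_t+\tau_t^{-1}I)^{-1}\{\bar b_t-b-(\bar T_t-T)F(\tau_t)\}.$$

Since $\|F(\tau)\|\le C\sqrt\tau$, this is $O(\tau_t^{3/2}t^{-1/2+\delta})$, which tends to zero for small δ.

For (3), put $r=Y[t]-m_{t-1}(U[t])$. Then

$$\|m_t\|^2-\|m_{t-1}\|^2=\gamma[t]\{2r(Y[t]-r)+\gamma[t]r^2\}\le\gamma[t]Y[t]^2.$$

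Hence

$$\|m_t\|=O(t^{(1-a)/2+\delta}),\qquad \|\gamma[t+1]m_t-\gamma[t]m_{t-1}\|=O(t^{(1-5a)/2+\delta}).$$

As $F''$ is bounded, $v_t=m_t-F(\tau_t)$ satisfies $v_t=(I-\gamma[t]T)v_{t-1}+\zeta_t$, where

$$\zeta_t=\gamma[t]\{b_t-b-(T_t-T)m_{t-1}\}+O(\gamma[t]^2).$$

Summation by parts and (7) show that $\rho_t=\sum_{u>t}\zeta_u$ exists and is $O(t^{2-5a/2+2\delta})$. Because $a>6/7$, we have $\rho_t\to0$ and $\sum\gamma[t]\|\rho_{t-1}\|<\infty$.

The sequence $z_t=v_t+\rho_t$ obeys

$$z_t=(I-\gamma[t]T)z_{t-1}+\gamma[t]T\rho_{t-1}.$$

The products $\prod_{u=l}^t(I-\gamma[u]T)$ are contractions and tend strongly to zero on $(\ker T)^\perp$. The forcing terms are absolutely summable. So the component of $z_t$ in $(\ker T)^\perp$ tends to zero in $H$, hence uniformly. Functions in $\ker T$ are continuous and vanish μ-almost everywhere, so they vanish on $\operatorname{supp}\mu$. ∎

**Step 2. Chains of polynomial fits.** For a bounded interval $J$, define

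$$D_i(J)=\min\Big\{\int_Jp^2d\mu:\ p\text{ monic of degree }i\Big\}.$$

A minimizer can be chosen with all zeros in $\bar J$, since moving a zero to its nearest point in $\bar J$ does not increase $|p|$ on $J$. Hermite interpolation at these zeros gives, for $u\in C^i(\bar J)$,

$$\min_{\deg p<i}\int_J(u-p)^2d\mu\le D_i(J)\sup_J|u^{(i)}|^2. \tag{8}$$

If $D_i(J)>0$, let $P^i_Jf$ be the unique polynomial of degree at most $i$ closest to $f$ in $L^2(J,\mu)$. Then

$$(u-P_J^iu)^{(i)}\text{ has a zero in }\bar J. \tag{9}$$

Indeed, suppose that $v=u-P^i_Ju$ had at most $i$ zeros in $\bar J$. A polynomial $p$ of degree at most $i$ with the same sign changes would give $\int_Jvp\,d\mu>0$, because $\mu|_J$ is not carried by $i$ points. This contradicts orthogonality. So $v$ has at least $i+1$ zeros, and Rolle's theorem gives (9).

Fix any translate of the dyadic grid. A *chain at $x$* is a sequence of grid intervals $x\in Q_0\subset\dots\subset Q_{i-1}$ with $D_l(Q_l)>0$ for each $l$. Its residual is

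$$R_if(x)=\big[(I-P^0_{Q_0})\cdots(I-P^{i-1}_{Q_{i-1}})f\big](x),\qquad R_0f=f.$$

For $i\ge1$, it depends only on $f|_{Q_{i-1}}$ and vanishes on polynomials of degree less than $i$. Let $R_i^*f(x)$ be the supremum of $|R_if(x)|$ over all chains at $x$, or zero if there is none.

**Lemma 2.** *$\|R_i^*f\|\le C_i\|f\|$, where $C_i$ depends only on $i$.*

*Proof.* Take $C_0=1$ and assume the claim for $i$. By monotone convergence, it suffices to consider finitely many chains $Q_0\subset\dots\subset Q_i$. Select a maximizing chain measurably at each point that has one.

Let $E_Q$ be the set of points whose selected chain ends with $Q_i=Q$. Only intervals with $E_Q\ne\emptyset$ are used below. Let $R_i$ refer to the selected chains with their last interval removed. Define the quadratic forms

$$q_Q(v)=C_i^{-2}\int_{E_Q}(R_iv)^2d\mu,\qquad \bar q_Q=\sum_{Q'\subset Q}q_{Q'}.$$

The induction hypothesis, applied to $1_Qv$, gives $\bar q_Q(v)\le\int_Qv^2d\mu$.

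For $0\le\varepsilon\le1$, let $p_{Q,\varepsilon}$ minimize

$$\int_Q(f-p)^2d\mu+\varepsilon\bar q_Q(f-p)$$

over polynomials of degree at most $i$, and call the minimum $\Gamma_Q$. Then

$$\Gamma_Q\ge\varepsilon q_Q(f-p_{Q,\varepsilon})+\sum_{Q'}\Gamma_{Q'},$$

where $Q'$ runs over the maximal used intervals strictly inside $Q$. Since $\Gamma_Q\le2\int_Qf^2d\mu$, telescoping yields

$$\varepsilon\sum_Qq_Q(f-p_{Q,\varepsilon})\le2\|f\|^2. \tag{10}$$

Choose an $L^2(Q,\mu)$-orthonormal basis of the polynomials of degree at most $i$ that diagonalizes $\bar q_Q$. Its eigenvalues $\eta_0,\dots,\eta_i$ lie in $[0,1]$. The $l$-th coefficient of $p_{Q,\varepsilon}$ is an affine function of ε divided by $1+\varepsilon\eta_l$. Therefore

$$G(\varepsilon)=q_Q(f-p_{Q,\varepsilon})\prod_l(1+\varepsilon\eta_l)^2$$

is a polynomial of degree at most $2i+2$, nonnegative on $[0,1]$. By equivalence of norms in finite dimension,

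$$q_Q(f-P_Q^if)=G(0)\le c_i\int_0^1\varepsilon G(\varepsilon)\,d\varepsilon\le c_i4^{i+1}\int_0^1\varepsilon\,q_Q(f-p_{Q,\varepsilon})\,d\varepsilon.$$

Summing over $Q$ and using (10) proves the claim for $i+1$. ∎

**Step 3. A comparison operator.** In Steps 3 and 4, $\nu=n+\theta$ with an integer $n\ge0$ and $0<\theta<1$. Constants $C,c$ depend only on $K$ and $h$. Put $d_i=2(\nu-i)>0$ for $0\le i\le n$.

Fix $0<\lambda\le1$. Let $n_\lambda$ be the largest $i\le n$ with $D_i([0,1])\ge\lambda$. With $B(x,r)=[x-r,x+r]$, define for $x\in[0,1]$ and $i\le n_\lambda$

$$r_i(x)=\inf\{r>0:\ r^{d_i}D_i(B(x,r))\ge\lambda\}.$$

Since $D_i$ increases with the interval, $r_i$ is 1-Lipschitz. Multiplying a minimizer by $y-x$ shows that $D_{i+1}(B(x,r))\le r^2D_i(B(x,r))$. It follows that

$$0<r_0(x)\le\dots\le r_{n_\lambda}(x)\le1.$$

Fix a power of two $\ell_*\ge16(n+1)$. Translate the dyadic grid by ω, uniformly distributed on $[0,\ell_*)$, and write $\mathbf M_\omega$ for the average over ω. Let $Q_i(x)$ be the grid interval containing $x$ with

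$$8(n+1)r_i(x)\le|Q_i(x)|<16(n+1)r_i(x).$$

Call $x$ *good* if $B(x,2r_i(x))\subset Q_i(x)$ for all $i\le n_\lambda$. Each inclusion fails with probability at most $1/(2n+2)$, so $x$ is good with probability at least $1/2$. At a good point the $Q_i(x)$ form a chain, and $R_i$ now refers to this chain. Define the linear operator

$$A_\lambda f(x)=\mathbf M_\omega\{f(x)-R_{n_\lambda+1}f(x)\mid x\text{ is good}\}.$$

Then $|A_\lambda f|\le|f|+2\mathbf M_\omega\max_{i\le n+1}R_i^*f$. Lemma 2 gives

$$\Big\|\sup_{k\ge0}|A_{2^{-k}}f|\Big\|\le C\|f\|. \tag{11}$$

Let $E_i(Q)$ be the set of good points with $Q_i(x)=Q$. Let $\mathcal Q_i$ be the family of those $Q$ for which this set is nonempty. For $Q\in\mathcal Q_i$ put

$$w_Q=\frac{\lambda}{|Q|^{d_i}D_i(Q)}.$$

Goodness implies $w_Q\le1$. Finally, let $\partial_\varepsilon Q$ consist of the points of $Q$ within $\varepsilon|Q|$ of an endpoint.

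**Lemma 3.** *Let $i\le n_\lambda$. For $Q\in\mathcal Q_i$ and $u\in C^i(\bar Q)$,*

$$\int_{E_i(Q)}(R_iu)^2d\mu\le C\lambda|Q|^{-d_i}\sup_Q|u^{(i)}|^2. \tag{12}$$

*For $0<\varepsilon\le1$ and $f\in L^2(\mu)$,*

$$\mathbf M_\omega\sum_{Q\in\mathcal Q_i}w_Q\int_{\partial_\varepsilon Q}f^2d\mu\le C\sqrt\varepsilon\,\|f\|^2. \tag{13}$$

*Proof.* Divide $Q$ into $\ell_*$ equal grid intervals $J$. If $J$ contains a point $x\in E_i(Q)$, then $|J|<r_i(x)$ and $J\subset B(x,|J|)$. Hence

$$D_i(J)\le\lambda|J|^{-d_i}\le C\lambda|Q|^{-d_i}.$$

Since $D_0=\mu$, this proves (12) for $i=0$. For $i\ge1$, proceed by induction and split $E_i(Q)$ into two parts.

First consider the points for which $Q_{i-1}(x)$ lies in one of the intervals $J$. There $|R_iu|\le R_i^*(1_J(u-p))$ for every $p$ of degree less than $i$. Lemma 2, (8) and the bound on $D_i(J)$ give the required estimate.

At the remaining points, $Q_{i-1}(x)$ is one of fewer than $\ell_*$ intervals $Q'\subset Q$ with $|Q'|>|Q|/\ell_*$. Such a point lies in $E_{i-1}(Q')$, and $R_iu(x)=R_{i-1}v(x)$ with $v=u-P^{i-1}_{Q'}u$. By (9),

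$$\sup_{Q'}|v^{(i-1)}|\le|Q'|\sup_Q|u^{(i)}|.$$

As $d_{i-1}=d_i+2$, the induction hypothesis completes the proof of (12).

For (13), fix $y\in[0,1]$ and put $r=r_i(y)$. Let $Q$ be the grid interval of a given length $\ell\le\ell_*$ containing $y$. By the Lipschitz property, $Q\in\mathcal Q_i$ is possible only if $\ell\ge r/2$.

The inclusion $B(y,2r)\subset Q$ fails with probability at most $4r/\ell$. When it holds, $w_Q\le(2r/\ell)^{d_i}$. Also, $y\in\partial_\varepsilon Q$ with probability at most $2\varepsilon$. Thus

$$\mathbf M_\omega\big\{w_Q1_{\{Q\in\mathcal Q_i,\ y\in\partial_\varepsilon Q\}}\big\}\le\min\{2\varepsilon,\ (2r/\ell)^{d_i}+4r/\ell\}.$$

Bound the minimum by the geometric mean and sum over dyadic $\ell\ge r/2$. The sum is at most $C\sqrt\varepsilon$. Integration against $f^2d\mu$ gives (13). ∎

The next lemma shows that $A_\lambda$ nearly annihilates the spectrum of $L$ far below λ and nearly preserves the spectrum far above λ.

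**Lemma 4.** *For $0<\varepsilon\le1$, $f\in L^2(\mu)$ and $g\in H$,*

$$\|A_\lambda f\|^2\le C\sqrt\varepsilon\,\|f\|^2+C\varepsilon^{-c}\lambda^{-1}\langle Lf,f\rangle, \tag{14}$$

$$\|g-A_\lambda g\|^2\le C\sqrt\varepsilon\,\|g\|^2+C\varepsilon^{-c}\lambda\|g\|_H^2. \tag{15}$$

*Proof.* By Jensen's inequality, it suffices to bound the ω-averages of the integrals of $(f-R_{n_\lambda+1}f)^2$ and $(R_{n_\lambda+1}g)^2$ over the good points.

For (14), write

$$f-R_{n_\lambda+1}f=\sum_{i\le n_\lambda}(R_i-R_{i+1})f$$

and fix $i$. For $Q\in\mathcal Q_i$, let $p_Q$ be the monic minimizer defining $D_i(Q)$. The coefficient of degree $i$ in $P_Q^if$ is

$$\beta_Q(f)=D_i(Q)^{-1}\int_Qfp_Q\,d\mu.$$

On $E_i(Q)$ we have $(R_i-R_{i+1})f=\beta_Q(f)R_ip_Q$. By (12), the integral of its square over $E_i(Q)$ is at most a constant times

$$\lambda|Q|^{-d_i}\beta_Q(f)^2=\frac{w_Q}{D_i(Q)}\Big(\int_Qfp_Q\,d\mu\Big)^2. \tag{16}$$

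Take a smooth cutoff $0\le\eta_Q\le1$, supported inside $Q$ and equal to 1 on $Q\setminus\partial_\varepsilon Q$, with $|\eta_Q^{(l)}|\le C(\varepsilon|Q|)^{-l}$ for $l\le n+2$. Put $\varphi_Q=|Q|^{-i}\eta_Qp_Q$.

Apply the Cauchy–Schwarz inequality to the part $(1-\eta_Q)p_Q$. For the other part, use $w_Q\le1$ and $D_i(Q)^{-1}\le\lambda^{-1}|Q|^{d_i}$. Then (16) is at most

$$2w_Q\int_{\partial_\varepsilon Q}f^2d\mu+2\lambda^{-1}|Q|^{2\nu}\langle f,\varphi_Q\rangle^2.$$

The first terms are summed by (13). The zeros of $p_Q$ lie in $\bar Q$, so $|\varphi_Q^{(l)}|\le C\varepsilon^{-n-2}|Q|^{-l}$ for $l\le n+2$. Since

$$\langle Lf,f\rangle=\sup_{\|g\|_H\le1}\langle f,g\rangle^2,$$

inequality (A1) of the Appendix and duality give

$$\sum_Q|Q|^{2\nu}\langle f,\varphi_Q\rangle^2\le C\varepsilon^{-2n-4}\langle Lf,f\rangle.$$

This proves (14).

For (15), extend $g$ to $W^{\nu+1/2}$ with comparable norm. Its derivatives up to order $n$ are continuous and bounded by $C\|g\|_H$. If $n_\lambda<n$, then $D_{n_\lambda+1}([0,1])<\lambda$. In that case Lemma 2 and (8) give the bound $C\lambda\|g\|_H^2$ directly.

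Let $n_\lambda=n$, and put $u=g^{(n)}\in W^{\theta+1/2}$. On $E_n(Q)$ we have $R_{n+1}g=R_n(g-P^n_Qg)$. By (9) and (12),

$$\int_{\rm good}(R_{n+1}g)^2d\mu\le C\lambda\sum_{Q\in\mathcal Q_n}|Q|^{-2\theta}(\operatorname{osc}_Qu)^2. \tag{17}$$

Call $Q$ *steep* if $\operatorname{osc}_Qu>\varepsilon\inf_Q|u|$. By (A3), the steep intervals contribute at most $C\varepsilon^{-c}\lambda\|g\|_H^2$.

By (9), $u$ takes the value $n!\,\beta_Q(g)$ on $\bar Q$. So a non-steep interval has $\operatorname{osc}_Qu\le\varepsilon n!\,|\beta_Q(g)|$. By (16), it contributes at most $C\varepsilon^2w_Q\int_Qg^2d\mu$ to (17). Inequality (13), with its parameter equal to 1, bounds the average of the sum of these terms by $C\varepsilon^2\|g\|^2$. ∎

**Step 4. Proof of part (a).** The space $H$ is dense in $L^2(\mu)$, so $L$ is injective. Write $f=\sum_{j\ge0}f_j$, where $f_j$ is the spectral component corresponding to $(2^{-j-1},2^{-j}]$. Put $\Pi_kf=\sum_{j\le k}f_j$.

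We have $\langle Lf_j,f_j\rangle\le2^{-j}\|f_j\|^2$. Also, $f_j$ is represented by $g_j=\iota^*L^{-1}f_j\in H$, and $\|g_j\|_H^2\le2^{j+1}\|f_j\|^2$.

Take $\lambda=2^{-k}$ and $\varepsilon=2^{-|j-k|/(c+1)}$. Apply (14) if $j>k$ and (15) if $j\le k$. For some $c'>0$ this gives

$$\|(A_{2^{-k}}-\Pi_k)f\|\le C\sum_j2^{-c'|j-k|}\|f_j\|.$$

By Young's inequality, $\sum_k\|(A_{2^{-k}}-\Pi_k)f\|^2\le C\|f\|^2$. Together with (11), this yields $\|\sup_k|\Pi_kf|\|\le C\|f\|$.

For $2^k\le\tau\le2^{k+1}$,

$$|\psi(\tau L)f-\Pi_kf|^2\le2|\psi(2^kL)f-\Pi_kf|^2+2\int_{2^k}^{2^{k+1}}|vL\psi'(vL)f|^2\,\frac{dv}v.$$

Both functions ψ satisfy

$$0\le\psi(z)\le\min(1,z),\qquad 1-\psi(z)\le1/z,\qquad\int_0^\infty z\psi'(z)^2dz<\infty. \tag{18}$$

By the spectral theorem, the right-hand sides of the preceding inequality, summed over $k$ and integrated against μ, total at most $C\|f\|^2$. This proves (6).

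For finite combinations of eigenfunctions, $\psi(\tau L)f\to f$ almost everywhere. These combinations are dense, so (6) extends the convergence to all of $L^2(\mu)$. Taking $f=m$ and applying Lemma 1 proves (a).

**Step 5. A finite set on which polynomial regression overshoots everywhere.** For a finite set $Z\subset\mathbb R$ with equal weights, let $S_k$ be the orthogonal projection onto polynomials of degree less than $k$.

**Lemma 5.** *For any $\eta,B>0$ there are a finite set $Z$ and a function φ on $Z$, with mean zero and $|\varphi|\le\eta$, such that*

$$\max_{1\le k\le|Z|}|S_k\varphi(z)|>B\quad\text{for every }z\in Z.$$

*Proof.* A *flag* on a finite set Ω is a chain of subspaces $V_k\subset\mathbb R^\Omega$ with $\dim V_k=k$, $0\le k\le|\Omega|$. Call it *polynomial* if $V_k=\{p\circ z:\deg p<k\}$ for an injection $z:\Omega\to\mathbb R$. Call it *attainable* if its orthogonal projections are limits of those of polynomial flags.

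Given a nowhere vanishing function $g$ on Ω, define the *doubled flag* on $\Omega\times\{\pm1\}$, with last coordinate σ, by

$$V'_k=V_k,\qquad V'_{|\Omega|+k}=\mathbb R^\Omega\oplus\sigma gV_k\qquad(0\le k\le|\Omega|).$$

Doubling preserves attainability. By continuity it is enough to check this for a polynomial flag. Put

$$p(y)=\prod_{x\in\Omega}(y-z(x)),\qquad z_\varepsilon(x,\sigma)=z(x)+\frac{\varepsilon\sigma g(x)}{p'(z(x))}.$$

For $l<|\Omega|$, the polynomials $y^l$ and $\varepsilon^{-1}p(y)y^l$, composed with $z_\varepsilon$, converge to $z^l$ and $\sigma gz^l$. These limits form a basis adapted to the doubled flag, as required.

Start with one point and double $N$ times with $g=1$. This gives on $\Omega=\{0,1\}^N$ the attainable flag

$$V_k=\operatorname{span}\Big\{\prod_jx_j^{\alpha_j}:\alpha<k\Big\},$$

where a binary word α is identified with the integer $\sum_j\alpha_j2^{j-1}$.

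Let $c_0=(6N)^{-1/2}$. For $c=\pm c_0$, put $g_c(x)=c^{x_1+\dots+x_N}$ and

$$u_0=\frac{(1,c)}{\sqrt{1+c^2}},\qquad u_1=\frac{(-c,1)}{\sqrt{1+c^2}}.$$

The tensor products $u_{\alpha_1}\otimes\dots\otimes u_{\alpha_N}$ with $\alpha<k$ lie in $g_cV_k$ and form an orthonormal basis of it for counting measure. So the projection of the constant 1 onto $g_cV_k$ is

$$G_k^c(x)=\sum_{\alpha<k}\prod_jw_c(\alpha_j,x_j), \tag{19}$$

where

$$\begin{pmatrix}w_c(0,0)&w_c(0,1)\\w_c(1,0)&w_c(1,1)\end{pmatrix}=\frac1{1+c^2}\begin{pmatrix}1+c&c(1+c)\\-c(1-c)&1-c\end{pmatrix}.$$

Each column sums to 1.

Fix $x$, and let $\Lambda=\max_{k,\pm}|G_k^{\pm c_0}(x)|$. Put $\pi_j^c=\prod_{l>j}w_c(x_l,x_l)>0$. This is the sum of the terms of (19) over the consecutive integers α that agree with $x$ in all digits above $j$. Hence $\pi_j^c\le2\Lambda$. On the other hand,

$$\pi_j^{c_0}\pi_j^{-c_0}=\Big(\frac{1-c_0^2}{(1+c_0^2)^2}\Big)^{N-j}\ge(1-c_0^2)^{3N}\ge\frac12.$$

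So $\pi_j^{\pm c_0}\ge1/(4\Lambda)$.

Now add the terms with $\alpha<x$ for $c=c_0$ to the terms with $\alpha>x$ for $c=-c_0$. Grouping them by the highest digit in which α and $x$ differ gives

$$3\Lambda\ge\frac{c_0(1+c_0)}{1+c_0^2}\Big(\sum_{j:\,x_j=1}\pi_j^{c_0}+\sum_{j:\,x_j=0}\pi_j^{-c_0}\Big)\ge\frac{c_0N}{4\Lambda}.$$

Thus $\Lambda\ge N^{1/4}/6$ for every $x$.

Double twice more, first with $g_{c_0}$ and a new coordinate σ, then with $g_{-c_0}$ and a new coordinate $\sigma'$. The function $\sigma+\sigma'$ has mean zero and modulus at most 2. For $k\le2^N$, its projections onto the subspaces of dimensions $2^N+k$ and $2^{N+1}+k$ are

$$\sigma G_k^{c_0}\qquad\text{and}\qquad\sigma+\sigma'G_k^{-c_0}.$$

For a sufficiently close polynomial flag, at each point some projection therefore exceeds $N^{1/4}/6-2$ in modulus. Multiply the function by $\eta/2$ and take $N$ large. ∎

**Step 6. Proof of part (b).** Let $K$ be infinitely differentiable. Then $x\mapsto K_x$ is infinitely differentiable as a map into $H$.

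The vectors $\partial_x^iK_x$, for distinct pairs $(x,i)$, are linearly independent. Indeed, the squared norm of a nontrivial combination is the integral of the squared modulus of a nonzero exponential polynomial against the spectral density of the kernel. That density is continuous, nonnegative and not identically zero, so the integral is positive.

The following form of the flat limit is needed.

**Lemma 6.** *Let $y_0$ be an atom of a finitely supported probability measure on $(0,1)$. Obtain $\mu_\varepsilon$ by spreading its mass equally over $y_0+\varepsilon Z$. Identify the spaces $L^2(\mu_\varepsilon)$ for small $\varepsilon>0$, and let $L_\varepsilon$ be the corresponding operators. For $1\le k\le|Z|$, as $\varepsilon\to0$, the operator $\psi(\varepsilon^{1-2k}L_\varepsilon)$ tends to the projection that acts as $S_k$ on the cluster and as the identity on the other atoms.*

*Proof.* Use the orthonormal basis consisting of the normalized indicators of the other atoms and the orthonormal polynomials on the cluster. Assign degree 0 to the indicators.

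For the cluster polynomial $p_i$ of degree $i$, Taylor's formula and orthogonality give

$$\iota^*p_i=\varepsilon^i\big(c_i\,\partial^iK_{y_0}+o(1)\big),\qquad c_i\ne0.$$

The matrix of $L_\varepsilon$ is the Gram matrix of the images of the basis under $\iota^*$. By linear independence,

$$C^{-1}\Delta\le L_\varepsilon\le C\Delta,\qquad\Delta=\operatorname{diag}(\varepsilon^{2\deg}),$$

for small ε, with $C$ independent of ε.

Let $\tau=\varepsilon^{1-2k}$ and use (18). For a basis vector $p$ of degree at least $k$,

$$\|\psi(\tau L_\varepsilon)p\|^2\le\tau\langle L_\varepsilon p,p\rangle\le C\varepsilon.$$

For a basis vector of degree less than $k$,

$$\|p-\psi(\tau L_\varepsilon)p\|^2\le\tau^{-1}\langle L_\varepsilon^{-1}p,p\rangle\le C\varepsilon.\qquad∎$$

For $l\ge1$, take $Z_l,\varphi_l$ from Lemma 5 with $\eta=2^{-l}$ and $B=l+3$. Give $\Omega=\prod_lZ_l$ the product of the uniform measures. For $z=(z_1,z_2,\dots)\in\Omega$, put

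$$Y(z)=\sum_l\varphi_l(z_l).$$

This function is continuous and $|Y|\le1$.

List all finite initial words, including the empty one, in order of increasing length. Write $[v]$ for the cylinder of a word $v$. Start with $U_0=1/2$ and $\delta_0=1/8$. If the $q$-th word $v$ has length $l-1$, set

$$U_q(z)=U_{q-1}(z)+\varepsilon_qz_l1_{[v]}(z).$$

Inductively, for small $\varepsilon_q$, the variable $U_q$ takes distinct values in $(0,1)$ on the cylinders of a finite partition. This step splits the atom corresponding to $[v]$ into a copy of $Z_l$. On that copy, the regression of $Y$ on $U_q$ equals $\varphi_l$ plus a constant of modulus at most 1.

Let $F_q$ be the function (5) for the law of $(U_q,Y)$. By Lemmas 5 and 6, for sufficiently small $\varepsilon_q$ there is a finite set $\Theta_q\subset(0,\infty)$ such that, for both choices of ψ,

$$\max_{\tau\in\Theta_q}|F_q(\tau)(U_q(z))|>l+1\qquad(z\in[v]). \tag{20}$$

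Choose such an $\varepsilon_q$ that also satisfies $\sup|U_q-U_{q-1}|\le2^{-q}\min_{p<q}\delta_p$.

For fixed τ, the element $F(\tau)\in H$ depends continuously on $(b,T)$. With $Y$ fixed, $(b,T)$ depends continuously on the regressor in the uniform norm. Hence there is $\delta_q>0$ such that every measurable $U:\Omega\to[0,1]$ with $\sup|U-U_q|\le\delta_q$ satisfies (20), with its own $F$ and with $l$ in place of $l+1$. Take $\delta_q$ smaller than one third of every distance between distinct points of $U_q(\Omega)\cup\{0,1\}$. This completes step $q$.

The $U_q$ converge uniformly to a continuous $U$ with $\sup|U-U_q|\le\delta_q$ for all $q$. The choice of $\delta_q$ makes $U$ injective. It is therefore a homeomorphism of Ω onto the support of its law μ. Thus $m=Y\circ U^{-1}$ is continuous, and it extends continuously to $[0,1]$ with $|m|\le1$.

Every $z$ lies in cylinders of all lengths, so

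$$\sup_\tau|F(\tau)(X)|=\infty\quad\text{for every }X\in\operatorname{supp}\mu.$$

Since $F'$ and the increments of $\tau_t$ are bounded, $F(\tau_t)(X)$ is unbounded as well. Lemma 1 now proves (b). Independent observations are the special case $\mathrm X[t]=e[t]$ of (1). ∎

## 4. CONCLUSIONS

A fixed bandwidth is compatible with exact, almost sure, almost everywhere identification of a conditional mean in a bounded, time-invariant, exponentially stable system. For a scalar regressor, estimates (3) and (4) achieve this with kernels of every non-integer order, however large. No infinitely differentiable kernel of the class considered has this property.

Mean square analysis cannot detect the difference. For every kernel of Section 1, $L$ is injective, because the Fourier transform of a compactly supported measure is entire. By Lemma 1, the estimates in part (b) therefore converge to $m$ in $L^2(\mu)$ almost surely, although they are unbounded at every point of the support.

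Some cases are not settled here. Integer orders ν are excluded, because the proof uses both $\theta>0$ and $\theta<1$. Part (a) does not cover vector regressors, since (8) and (9) are one-dimensional facts. The measure in part (b) lives on a Cantor set, and no divergence is claimed for designs with a density.

## APPENDIX. THREE INEQUALITIES FOR SOBOLEV SPACES

Let $\nu=n+\theta$ with $0<\theta<1$, and let $s=\nu+1/2$. Sums run over the intervals of a translated dyadic grid that lie in the one or two grid intervals of length $\ell_*$ meeting $[0,1]$. Constants do not depend on the translation.

The first two inequalities are standard. Their proofs use the frequency bands $|\xi|\asymp1/\rho$ for dyadic $\rho\le1$, where the band $\rho=1$ contains all low frequencies.

**Synthesis.** *If $\varphi_Q$ is smooth, supported inside $Q$, and $|\varphi_Q^{(l)}|\le|Q|^{-l}$ for $l\le n+2$, then*

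$$\Big\|\sum_Qc_Q|Q|^\nu\varphi_Q\Big\|_{W^s}^2\le C\sum_Qc_Q^2. \tag{A1}$$

Let $g_\ell$ be the part of the sum with $|Q|=\ell$, and let $c_\ell^2=\sum_{|Q|=\ell}c_Q^2$. Disjointness of supports gives $\|g_\ell^{(l)}\|_{L^2(\mathbb R)}\le\ell^{s-l}c_\ell$. Use this for $l=0$ and $l=n+2$. The part of $g_\ell$ in band ρ then has $W^s$ norm at most

$$Cc_\ell\min\{(\ell/\rho)^s,(\rho/\ell)^{n+2-s}\}.$$

Young's inequality gives (A1).

**Local approximation.** *Let $\Delta_J(u)$ be the uniform distance on $J$ from $u$ to the affine functions. Then*

$$\sup|u|^2+\sum_J|J|^{-2\theta}\Delta_J(u)^2\le C\|u\|^2_{W^{\theta+1/2}}. \tag{A2}$$

The first term is bounded by the Sobolev embedding. Let $u_\rho$ be the part of $u$ in band ρ, and put $c_\rho=\rho^{-\theta-1/2}\|u_\rho\|_{L^2(\mathbb R)}$. For $|J|=\ell$,

$$\Delta_J(u_\rho)^2\le\begin{cases}C\int_J\big(\rho^{-1}u_\rho^2+\rho(u_\rho')^2\big),&\ell\ge\rho,\\[2pt]\ell^3\int_J(u_\rho'')^2,&\ell<\rho.\end{cases}$$

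It follows that

$$\Big(\sum_{|J|=\ell}\ell^{-2\theta}\Delta_J(u)^2\Big)^{1/2}\le C\sum_\rho c_\rho\min\{(\rho/\ell)^\theta,(\ell/\rho)^{3/2-\theta}\}.$$

Young's inequality gives (A2).

**Steep intervals.** *Let $0<\varepsilon\le1$, and call $Q$ steep if $\operatorname{osc}_Qu>\varepsilon\inf_Q|u|$. Then*

$$\sum_{Q\text{ steep}}|Q|^{-2\theta}(\operatorname{osc}_Qu)^2\le C\varepsilon^{-c}\|u\|^2_{W^{\theta+1/2}}. \tag{A3}$$

This is related to the boundedness of $u\mapsto|u|$ on Sobolev spaces of order below $3/2$ (Bourdaud and Meyer, 1991). A direct proof follows.

Every ancestor of a steep interval is steep. Let $N\ge4$ be a power of two. Consider a grid interval $J$ of length $N\ell$, and let β be the modulus of the slope of a best affine approximation to $u$ on $J$. Each of its $N$ subintervals $Q$ of length ℓ has $\operatorname{osc}_Qu\le\beta\ell+2\Delta_J$.

If $\beta\ell\le\Delta_J$, these subintervals contribute at most $9N^{1+2\theta}|J|^{-2\theta}\Delta_J^2$ to (A3).

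If $\beta\ell>\Delta_J$, then $\operatorname{osc}_Qu\le3\beta\ell$ and $\operatorname{osc}_Ju\ge N\beta\ell/2$. The closure of a steep $Q$ contains a point where the affine approximation has modulus at most $4\beta\ell/\varepsilon$. So there are at most $10/\varepsilon$ steep subintervals. They contribute at most

$$360\,\varepsilon^{-1}N^{2\theta-2}\,|J|^{-2\theta}(\operatorname{osc}_Ju)^2,$$

and they contribute nothing unless $J$ is steep.

Since $\theta<1$, one can choose $N\le C\varepsilon^{-1/(2-2\theta)}$ with $360\,\varepsilon^{-1}N^{2\theta-2}\le1/2$. The intervals longer than $\ell_*/N$ contribute at most $CN^{1+2\theta}\sup|u|^2$.

Let Σ be the sum in (A3), truncated at any finite depth. By (A2),

$$\Sigma\le\tfrac12\Sigma+CN^{1+2\theta}\|u\|^2_{W^{\theta+1/2}}.$$

Letting the depth grow proves (A3).

## REFERENCES

Aizerman, M.A., E.M. Braverman and L.I. Rozonoer (1964). "The method of potential functions for the problem of restoring the characteristic of a function converter from randomly observed points", *Automation and Remote Control*, **25**, no. 12.

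Andrews, D.W.K. (1984). "Non-strong mixing autoregressive processes", *J. Appl. Probab.*, **21**, pp. 930-934.

Barthelmé, S. and K. Usevich (2021). "Spectral properties of kernel matrices in the flat limit", *SIAM J. Matrix Anal. Appl.*, **42**, pp. 17-57.

Bourdaud, G. and Y. Meyer (1991). "Fonctions qui opèrent sur les espaces de Sobolev", *J. Funct. Anal.*, **97**, pp. 351-360.

Chernyshov, K. (n.d.). "Almost sure convergence under estimating conditional mean based on dependent data", Institute of Control Sciences, Moscow.

Christmann, A. and I. Steinwart (2007). "Consistency and robustness of kernel-based regression in convex risk minimization", *Bernoulli*, **13**, pp. 799-819.

Culiuc, A. and S. Treil (2019). "The Carleson embedding theorem with matrix weights", *Int. Math. Res. Not.*; arXiv:1508.01716.

Devroye, L. (1981). "On the almost everywhere convergence of nonparametric regression function estimates", *Ann. Statist.*, **9**, pp. 1310-1319.

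Fischer, S. and I. Steinwart (2020). "Sobolev norm learning rates for regularized least-squares algorithms", *J. Mach. Learn. Res.*, **21**, pp. 1-38.

Greblicki, W. and M. Pawlak (1987). "Necessary and sufficient consistency conditions for a recursive kernel regression estimate", *J. Multivariate Anal.*, **23**, pp. 67-76.

Ljung, L. (1977). "Analysis of recursive stochastic algorithms", *IEEE Trans. Automatic Control*, **AC-22**, pp. 551-575.

Massiani, P.-F., S. Trimpe and F. Solowjow (2024). "On the consistency of kernel methods with dependent observations", arXiv:2406.06101.

Nazarov, F., S. Treil and A. Volberg (2003). "The Tb-theorem on non-homogeneous spaces", *Acta Math.*, **190**, pp. 151-239.

Silverman, B.W. (1984). "Spline smoothing: the equivalent variable kernel method", *Ann. Statist.*, **12**, pp. 898-916.

Smale, S. and D.-X. Zhou (2007). "Learning theory estimates via integral operators and their approximations", *Constr. Approx.*, **26**, pp. 153-172.

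Stein, E.M. (1970). *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*, Princeton University Press.

Steinwart, I., D. Hush and C. Scovel (2009). "Learning from dependent observations", *J. Multivariate Anal.*, **100**, pp. 175-194.

Walk, H. (2001). "Strong universal pointwise consistency of recursive regression estimates", *Ann. Inst. Statist. Math.*, **53**, pp. 691-707.

Ying, Y. and M. Pontil (2008). "Online gradient descent learning algorithms", *Found. Comput. Math.*, **8**, pp. 561-596.
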